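\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Pipe}{\mathcal{P}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\hL}{\hat{L}}
\newcommand{\btau}{\bar{\tau}}
\newcommand{\PEHE}{\mathrm{PEHE}}
\newcommand{\Alrite}{\textsc{Alrite}}

\title{Treatment Effect Errors as Residuals:\\ A Simpler Proof of the \Alrite\ Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error of a treatment effect estimate cannot be read off the data, so it must be
bounded through other quantities. For their \Alrite\ estimator, Lacombe and Sebag bound
the within-sample error by weighted factual residuals, latent distances to the other
treatment group, and noise. This note gives a simpler proof, with the same hypotheses and
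the same constant. Once the outcomes are shifted to a common treatment, the estimation
error at a sample and the factual residual at its twin become two values of one residual,
and a single Lipschitz estimate compares them. The bound for one latent space, whose
printed statement needs two corrections, follows by substitution. The constants of both
bounds are optimal.
\end{abstract}

\section{Introduction}

An individual reveals only one of two potential outcomes. To estimate the effect of the
treatment on that individual, one may predict the missing outcome with a model fitted on
the other group. The prediction should be reliable if some member of the other group lies
nearby, and if the model fits that member well.

Lacombe and Sebag \cite{LS} turn this idea into a guarantee for \Alrite, an estimator of
the Conditional Average Treatment Effect (CATE) that uses one latent space per group.
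Their main result, Theorem~2, bounds its within-sample error. Their Theorem~1 is the
analogue for a single latent space, and their Theorem~3 expresses the main bound through
the training loss. We keep this numbering.

The contribution of this note is a simpler derivation of the main bound, which also
removes the need for a separate argument in the single-space case. It rests on viewing the
CATE error as an ordinary regression residual.

Section~\ref{sec:sota} reviews the earlier proof and the ideas we borrow.
Section~\ref{sec:main} explains the argument, states the results and discusses what is
gained. The complete proofs are in Appendix~\ref{app:proofs}; they use only the triangle
and Cauchy--Schwarz inequalities.

\paragraph*{Notations.}
The data are $n$ triples $(x_i,t_i,y_i)\in\mathcal{X}\times\{0,1\}\times\RR$, giving the
covariates, treatment and outcome of each sample. Group $t$ has $n_t\ge1$ members. We
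write $\mu^t(x)=\EE[Y^t\mid X=x]$ for the mean potential outcomes and
$\varepsilon_i=y_i-\mu^{t_i}(x_i)$ for the noise.

\paragraph*{Assumptions.}
Conditional exchangeability, positivity and the stable unit treatment value assumption are
made in \cite{LS} so that $\mu^0$ and $\mu^1$ are identifiable. The inequalities below are
deterministic and do not need them. In particular, with $\mu^0$ and $\mu^1$ held fixed,
the $y_i$ may be any real numbers.

\paragraph*{Quantity of interest and performance metric.}
The CATE is $\tau=\mu^1-\mu^0$. Estimates $v=(v_1,\dots,v_n)$ of its values on the sample
are scored by the within-sample Precision in Estimation of Heterogeneous Effect,
\[
  \PEHE(v)=\frac1n\sum_{i=1}^n\big(v_i-\tau(x_i)\big)^2 .
\]

\section{State of the art}\label{sec:sota}

\subsection{Representation-based bounds}
The analysis of \textbf{BNN} \cite{JSS} already replaces a missing outcome by that of the
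nearest sample in the other group, and pays for the replacement with a Lipschitz term;
distances are measured between covariates. The bound for \textbf{CFR} \cite{SJS} uses
instead an integral probability metric between the latent distributions of the two groups,
and requires an invertible embedding. \Alrite\ \cite{LS} takes nearest neighbors in latent
space, and asks that the mean outcomes factor through the embedding.

\subsection{Matching}
Abadie and Imbens \cite{AI06} analyze matching estimators by counting how often each
sample is used as a match. Their bias correction \cite{AI11} leaves as a remainder the
variation of the regression error between matched samples. The analysis of
\textbf{PairNet} \cite[Theorem~5.9]{PairNet} places its Lipschitz assumption directly on
the regression error. We likewise treat the difference between the true and learned models
as one function.

\subsection{Transformed outcomes}
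Comparing an observed outcome with a predicted counterfactual one gives the transductive
estimate of \cite{JSS} and the imputed effects of the \textbf{X-learner} \cite{KSBY}. In
the other direction, Robins's structural nested mean models \cite{Robins,VJ} subtract the
treatment effect from the observed outcome, so that both groups share one regression
function. This transformation is the device used here.

\subsection{Discussion}
The only earlier proof of the \Alrite\ bound known to us is in the appendix of \cite{LS}.
For a treated sample, it inserts three intermediate values: the true mean, the observed
outcome and the prediction at the nearest control. This splits the error into five
differences, two of which are bounded by Lipschitz continuity. Control samples follow by
symmetry. The single-space bound has its own four-term expansion, with two more Lipschitz
estimates. Our aim is to dispense with both expansions.

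\section{Treatment effect errors as residuals}\label{sec:main}

\subsection{Intuition}
Suppose that we subtract the true effect $\tau(x_i)$ from every treated outcome. The whole
dataset then consists of noisy observations of $\mu^0$, and a model $f$ of $\mu^0$ has a
residual at every sample. At a control sample, this is the factual residual $y_j-f(x_j)$.
At a treated sample it is $\big(y_i-f(x_i)\big)-\tau(x_i)$, which is exactly the error of
the imputed effect. It remains to say how much a residual can change between two nearby
samples.

\subsection{Overview of the setting}
The definitions are those of \cite{LS}, in shorter notation.

\subsubsection{Pipelines}
For $t\in\{0,1\}$, the pipeline $\Pipe_t=(\phi_t,h_t^0,h_t^1)$ consists of an embedding
$\phi_t$ of $\mathcal{X}$ into a subset of a Euclidean space, and two real functions on
that subset. The hypothesis of the theorems is that, for all $s,t\in\{0,1\}$,
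\begin{equation}
  \mu^s=\nu_t^s\circ\phi_t\ \text{ for some $L$-Lipschitz }\nu_t^s,
  \qquad\text{and}\qquad h_t^s\text{ is $\hL$-Lipschitz.}
  \tag{H}\label{H}
\end{equation}
Outcome $s$ is missing in group $1-s$, where it is predicted by
$f^s=h_{1-s}^s\circ\phi_{1-s}$. The imputed effect and the factual residual of sample $i$
are
\[
  \btau_i=(1-2t_i)\big(f^{1-t_i}(x_i)-y_i\big),
  \qquad r_i=y_i-f^{t_i}(x_i).
\]

\subsubsection{Twins and weights}
The \emph{mirror twin} $m(i)$ of sample $i$ is the sample of group $1-t_i$ nearest to it
under $\phi_{t_i}$, with ties broken arbitrarily. Twin distances and importance weights
are
\[
  d_i=\|\phi_{t_i}(x_i)-\phi_{t_i}(x_{m(i)})\|,
  \qquad w_j=\#\{i: m(i)=j\}.
\]

\subsubsection{Training loss}
Let $F_t=\frac1{n_t}\sum_{t_i=t}\big(y_i-h_t^t(\phi_t(x_i))\big)^2$, and let
$\|\Pipe_t\|$ be the norm of the parameter vector of $\Pipe_t$. With hyper-parameters
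$\alpha_t,\beta_t,\gamma_t$, the loss of this pipeline is
\begin{equation}
  \Loss(\Pipe_t)=F_t
  +\frac{1}{n_{1-t}+\beta_tn_t}\sum_{t_i=1-t}(1+\beta_tw_i)\,r_i^2
  +\frac{\alpha_t}{n_t}\sum_{t_i=t}d_i^2
  +\gamma_t\|\Pipe_t\|^2 .
  \label{eq:loss}
\end{equation}

\subsection{Formal guarantees}
We start with a single latent space, where both outcomes are predicted.

\begin{theorem}\label{thm:single}
Assume \eqref{H} with $\Pipe_0=\Pipe_1=(\phi,h^0,h^1)$, and let
$\hat\tau_i=(h^1-h^0)(\phi(x_i))$. Then
\[
  \PEHE(\hat\tau)\le M_1:=\frac4n\Big[
  \sum_{i=1}^n(1+w_i)\big(h^{t_i}(\phi(x_i))-\mu^{t_i}(x_i)\big)^2
  +(L^2+\hL^2)\sum_{i=1}^n d_i^2\Big].
\]
\end{theorem}

This is the inequality that the appendix of \cite{LS} establishes. The statement printed
there has $y_i$ in place of $\mu^{t_i}(x_i)$, and $\|x_i-x_{m(i)}\|$ in place of $d_i$.
Either change makes it false (Appendix~\ref{app:examples}). The printed form does follow
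when the outcomes are noiseless and $\phi$ is $1$-Lipschitz.

The main theorem concerns two pipelines and noisy outcomes. Its bound is exactly that of
\cite{LS}.

\begin{theorem}\label{thm:main}
Assume \eqref{H}, and let $\kappa_Y=\sum_{i=1}^n(1+w_i)\varepsilon_i^2$. Then
\[
  \PEHE(\btau)\le M_2:=\frac5n\Big[
  \sum_{i=1}^n w_ir_i^2+(L^2+\hL^2)\sum_{i=1}^n d_i^2+\kappa_Y\Big].
\]
\end{theorem}

The first two sums in $M_2$ also occur in the loss \eqref{eq:loss}, which leads to the
last statement.

\begin{theorem}\label{thm:loss}
Assume \eqref{H}, and set $\beta_t=1$ and $\alpha_t=(L^2+\hL^2)\,n_t/n$ for $t=0,1$. Then
\[
  \PEHE(\btau)\le M_3:=5\Big[
  \sum_{t=0}^1\big(\Loss(\Pipe_t)-F_t-\gamma_t\|\Pipe_t\|^2\big)
  -\frac1n\sum_{i=1}^n r_i^2+\frac{\kappa_Y}{n}\Big].
\]
\end{theorem}

The hyper-parameters are those chosen in the appendix of \cite{LS}. The bound given there
has $\kappa_Y$ in place of $\kappa_Y/n$, and so follows from this one.\footnote{We square
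the regularization terms, as do the loss and the last line of the proof in \cite{LS}. The
squares are missing from the statement of their Theorem~3.}

\subsection{Discussion}
The original proof is already short and elementary, and the saving is one of structure.
In Theorem~\ref{thm:main}, the five-term expansion and its two Lipschitz estimates give
way to one comparison of a residual at two points, valid for both groups at once.
Theorem~\ref{thm:single} needs no new estimate: it is the case where each outcome is
replaced by its fitted value, so that the factual residual vanishes and $5$ becomes $4$.
The closing step, squaring and counting twins, is the same as in \cite{LS}, and so is the
bookkeeping behind Theorem~\ref{thm:loss}.

The comparison also gives slightly more than is stated. Let $K\le L+\hL$ be a common
Lipschitz constant of the two errors $\nu_t^{1-t}-h_t^{1-t}$, $t=0,1$. Inequality
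\eqref{eq:point} below holds with $K$ in place of $L+\hL$, so the triangle inequality in
$\RR^n$ yields
\[
  \sqrt{n\,\PEHE(\btau)}\le
  \Big(\sum_i w_ir_i^2\Big)^{1/2}
  +\Big(\sum_i(\varepsilon_i-\varepsilon_{m(i)})^2\Big)^{1/2}
  +K\Big(\sum_i d_i^2\Big)^{1/2}.
\]
The distance term now disappears when the learned models are exact, which is not the case
in $M_2$. On the other hand, the constants $4$ and $5$ cannot be lowered: both are attained
with two samples (Appendix~\ref{app:examples}).

\section{Conclusion}
After a shift to a common treatment, the CATE error at a sample is, up to sign, the
residual of the model that was fitted at its twin. This observation gives the \Alrite\
bound with its optimal constant, and the two companion bounds with it. As in \cite{LS},
the guarantees are within-sample. They do not cover the propensity-weighted estimator used
on new individuals, whose treatment and outcome are unknown.

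\appendix
\section{Appendix}

\subsection{Proofs}\label{app:proofs}
The main theorem comes first, since the other two proofs reuse its argument.

\subsubsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Fix a sample $i$, its twin $j=m(i)$, and $s=t_j=1-t_i$. Shift the outcome of each sample
$k$ to treatment $s$, and take the residual of $f^s$:
\[
  u_k:=y_k+(s-t_k)\,\tau(x_k)-f^s(x_k)\;=\;\varepsilon_k+(\mu^s-f^s)(x_k).
\]
The first expression gives $u_j=r_j$ and $|u_i|=|\btau_i-\tau(x_i)|$. In the second,
$\mu^s-f^s$ is an $(L+\hL)$-Lipschitz function of $\phi_{t_i}(x)$, by \eqref{H}. Thus
$|u_i|\le|u_j|+|u_i-u_j|$ gives
\begin{equation}
  |\btau_i-\tau(x_i)|\le|r_j|+|\varepsilon_i-\varepsilon_j|+(L+\hL)\,d_i .
  \label{eq:point}
\end{equation}
By Cauchy--Schwarz, the square of the right side is at most
$5\big(r_j^2+\varepsilon_i^2+\varepsilon_j^2+L^2d_i^2+\hL^2d_i^2\big)$. Each index $j$ is
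the twin of $w_j$ samples, so the average of this quantity over $i$ is $M_2$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:single}}
\begin{proof}
Inequality \eqref{eq:point} holds for arbitrary outcomes. Keeping the pipeline and
$\mu^0,\mu^1$ fixed, apply it with $y_k:=h^{t_k}(\phi(x_k))$. The twins are unchanged,
while $\btau=\hat\tau$, $r_k=0$ and $\varepsilon_k=h^{t_k}(\phi(x_k))-\mu^{t_k}(x_k)$. The
square of the right side is now at most
$4\big(\varepsilon_i^2+\varepsilon_j^2+L^2d_i^2+\hL^2d_i^2\big)$, whose average is $M_1$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:loss}}
\begin{proof}
With the stated hyper-parameters, the two sums in \eqref{eq:loss} have coefficients $1/n$
and $(L^2+\hL^2)/n$. Hence
\[
  \sum_{t=0}^1\big(\Loss(\Pipe_t)-F_t-\gamma_t\|\Pipe_t\|^2\big)
  =\frac1n\sum_{i=1}^n\big[(1+w_i)r_i^2+(L^2+\hL^2)d_i^2\big].
\]
So $M_3=M_2$, and Theorem~\ref{thm:main} applies.
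\end{proof}

\subsection{Additional remarks on the statements}\label{app:examples}
The following examples are not used in the proofs. Each has $\Pipe_0=\Pipe_1$, a control
sample at latent position $z=0$, and a treated sample at $z=1$. All the functions $\nu_t^s$
are the identity and all the learned models have slope $-1$. Thus $\tau=0$, $L=\hL=1$ and
$w_i=d_i=1$.\footnote{Each dataset has positive probability under a distribution that
satisfies the three causal assumptions. Take $X$ uniform on the two covariate values, $T$
an independent fair coin, and $Y^t=\mu^t(X)+\xi$. Here $\xi$ is an independent uniform
sign, except in the last example, where $\xi=0$.}

\paragraph*{The constant 5 is optimal.}
Let $\phi(x)=x$, take the samples $(0,0,-1)$ and $(1,1,2)$, and let $h^0(z)=-2-z$ and
$h^1(z)=4-z$. Both samples have $|r_i|=|\varepsilon_i|=1$ and $\btau_i=5$. Therefore
$\PEHE(\btau)=25$ and $M_2=\frac52(2+4+4)=25$.

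\paragraph*{The constant 4 is optimal.}
Keep this embedding and these samples, and let $h^0(z)=-1-z$ and $h^1(z)=3-z$. Each model
misses the true mean by $1$ at the sample of its own group, and $\hat\tau_i=4$. Therefore
$\PEHE(\hat\tau)=16$ and $M_1=2(4+4)=16$.

\paragraph*{Both corrections to Theorem~\ref{thm:single} are needed.}
In the preceding example, the models fit the observed outcomes exactly. Writing $y_i$ for
$\mu^{t_i}(x_i)$ in $M_1$ would give $2(0+4)=8<16$.

Now keep those models, let $\phi(x)=2x$, and take the noiseless samples $(0,0,0)$ and
$(\frac12,1,1)$. The error is still $16$. Writing $\|x_i-x_{m(i)}\|$ for $d_i$ in $M_1$
would give $2(4+1)=10<16$.

\begin{thebibliography}{9}

\bibitem{AI06}
A.~Abadie and G.~W. Imbens.
Large sample properties of matching estimators for average treatment effects.
\emph{Econometrica}, 74(1):235--267, 2006.

\bibitem{AI11}
A.~Abadie and G.~W. Imbens.
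Bias-corrected matching estimators for average treatment effects.
\emph{Journal of Business \& Economic Statistics}, 29(1):1--11, 2011.

\bibitem{JSS}
F.~D. Johansson, U.~Shalit and D.~Sontag.
Learning representations for counterfactual inference.
\emph{ICML}, 2016. arXiv:1605.03661.

\bibitem{KSBY}
S.~R. K\"unzel, J.~S. Sekhon, P.~J. Bickel and B.~Yu.
Metalearners for estimating heterogeneous treatment effects using machine learning.
\emph{PNAS}, 116(10):4156--4165, 2019.

\bibitem{LS}
A.~Lacombe and M.~Sebag.
Asymmetrical latent representation for individual treatment effect modeling.
arXiv:2501.14006, 2025.

\bibitem{PairNet}
L.~Nagalapatti, P.~Singhal, A.~Ghosh and S.~Sarawagi.
PairNet: Training with observed pairs to estimate individual treatment effect.
\emph{ICML}, 2024. arXiv:2406.03864.

\bibitem{Robins}
J.~M. Robins.
Correcting for non-compliance in randomized trials using structural nested mean models.
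\emph{Communications in Statistics: Theory and Methods}, 23(8):2379--2412, 1994.

\bibitem{SJS}
U.~Shalit, F.~D. Johansson and D.~Sontag.
Estimating individual treatment effect: generalization bounds and algorithms.
\emph{ICML}, 2017.

\bibitem{VJ}
S.~Vansteelandt and M.~Joffe.
Structural nested models and G-estimation: the partially realized promise.
\emph{Statistical Science}, 29(4):707--731, 2014.

\end{thebibliography}
\end{document}
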